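# The role of the starting point in an iterative method for solving absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative method of Rohn, Hooshyarbakhsh and Farhadsefat comes with a prescribed starting point. We show that this choice matters. For each $n\ge120$ there is a nonempty open set of $n\times n$ matrices $A$ with the following property. For every $b$, the equation $Ax-|x|=b$ has a unique solution and the Picard iteration started at $A^{-1}b$ converges to it linearly, yet the same iteration diverges to infinity from a nonempty open set of other points. These matrices are derived from an explicit equation for which the iteration converges from all starting points if and only if $b\ne0$. We also characterize unique solvability by convergence from the prescribed point, with a suitable preconditioner and an a posteriori error estimate.

## 1 Introduction

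We consider the absolute value equation

$$Ax+B|x|=b \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$, and we call it *uniquely solvable* if it has exactly one solution for every $b\in\mathbb R^n$. For background, see Mangasarian and Meyer [5] and the survey by Hladík et al. [3]. Rohn, Hooshyarbakhsh and Farhadsefat [7] solve (1) by the iteration

$$x^{i+1}=(I-RA)x^i-RB|x^i|+Rb \tag{2}$$

started at $x^0=Rb$, which we shall call the *prescribed point*. Assuming an inequality between $R$ and a second matrix $M$, they prove convergence to the unique solution $x^*$, together with the estimate

$$|x^*-x^{i+1}|\le(M-I)|x^{i+1}-x^i|\qquad(i\ge0). \tag{3}$$

For $R=A^{-1}$ the method becomes the Picard iteration

$$x^{i+1}=C|x^i|+c,\qquad C=-A^{-1}B,\quad c=A^{-1}b, \tag{4}$$

and the prescribed point is $x^0=c$.

The proof in [7] never uses the choice of $x^0$. We ask whether this choice can ever be essential. *If, for every right-hand side, the iteration converges from the prescribed point to the unique solution, must it converge from every point?* For $B=0$ it must, since then $x^i-x^*=-(I-RA)^{i+1}x^*$. The later convergence conditions known to us for such fixed point methods likewise give convergence from an arbitrary point; see Hladík et al. [3], Kumar and Dhar [4], and Sengar, Kumar and Deepmala [8].

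Our main result (Theorem 4) is that the answer is negative, already for the Picard iteration and on an open set of matrices. We first determine what convergence from the prescribed point does imply. In Theorem 1 we show that, together with (3), it forces unique solvability, and that every uniquely solvable equation admits suitable $R$ and $M$. In Theorem 2 we show that for (4) it generically forces local convergence at solutions without zero components. In Sect. 4 we construct an equation for which $b=0$ is the only right-hand side admitting a nonconvergent sequence. The main result is derived from it in Sect. 5.

The closest phenomenon known to us is the "dangerous border-collision bifurcation" of Hassouneh, Abed and Nusse [2]. There a planar piecewise linear map has an attracting fixed point on both sides of a critical value of one parameter, and unbounded orbits at that value. Here the map must have the special form (4), and a specified orbit must be controlled for all $c\in\mathbb R^n$.

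Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it, and $\varrho$ is the spectral radius. By $\mathcal D$ we denote the set of diagonal matrices with $|D|\le I$; those with $|D|=I$ are *signatures*. For all $x,y$ we have

$$|x|-|y|=D(x-y)\quad\text{for some }D\in\mathcal D. \tag{5}$$

We use the criterion of Wu and Shen [9] (see also [3, Theorem 7]): *the equation* (1) *is uniquely solvable if and only if $A+BD$ is nonsingular for each $D\in\mathcal D$.*

## 2 The prescribed point and unique solvability

Although the hypothesis in [7] is only sufficient for unique solvability, the following part of its conclusion is also necessary. The graded step lengths in part (c) of the proof are an idea of Fisher and Fuller [1], used for nonlinear adjustment processes by McFadden [6].

**Theorem 1** *The following assertions are equivalent:*

(i) *the equation* (1) *is uniquely solvable;*

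(ii) *there exist $R$ and $M$ such that, for each $b$, the sequence* (2) *started at $Rb$ converges to a solution $x^*$ of* (1) *and satisfies* (3).

*Moreover, under* (i), *for each nonsingular $R$ there is an $M$ such that* (3) *holds for all $b$ and $x^0$.*

*Proof* (a) Assume (ii). Put $F(x)=Ax+B|x|$ and denote the limit by $\Phi(b)$. Then $F(\Phi(b))=b$, so $\Phi$ is injective. Each iterate $x^i(b)$ is continuous in $b$, hence (3) gives

$$\limsup_{b\to b_0}\|\Phi(b)-\Phi(b_0)\|\le2\|M-I\|\,\|x^{i+1}(b_0)-x^i(b_0)\|$$

for each $i$. Letting $i\to\infty$, we see that $\Phi$ is continuous. Its range is open by invariance of domain. It is also closed, being equal to $\{x:\Phi(F(x))=x\}$. Thus $\Phi$ maps onto $\mathbb R^n$, and $F=\Phi^{-1}$ is bijective.

(b) Assume (i) from now on, and let $R$ be nonsingular. By (5),

$$x^i-x^{i+1}=R(A+BD)(x^i-x^*)$$

for some $D\in\mathcal D$. Therefore (3) holds with

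$$M=I+\max_{D\in\mathcal D}\left|I-(R(A+BD))^{-1}\right|,$$

where the maximum is taken entrywise.

(c) It remains to find a nonsingular $R$ for which (2) converges. The matrix $A$ is nonsingular, so we may put $G(x)=x-C|x|-c$. Since $\mathcal D$ is connected and contains $0$, we have $\det(I-CD)>0$ on $\mathcal D$. Replacing the last entries of $D$ by zeros, we see that all leading principal minors of $I-CD$ are positive. By compactness they are bounded away from zero.

Apply the criterion of Wu and Shen to a leading block. For each $x$ and $k$ it gives a unique point $\pi_k(x)$ which shares its last $n-k$ components with $x$ and at which $G_1,\dots,G_k$ vanish. In particular, $\pi_0(x)=x$ and $\pi_n(x)=x^*$. The function

$$r_k(x)=G_k(\pi_{k-1}(x))$$

depends only on $x_k,\dots,x_n$. By (5), each of its difference quotients with respect to $x_k$ is the ratio of the $k$th and $(k-1)$st leading minors of some $I-CD$. Also by (5), the maps $\pi_k$ are Lipschitz, and $\|\pi_{k-1}(x)-\pi_k(x)\|$ is at most a constant times $|r_k(x)|$.

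Hence there are constants $0<\alpha\le1\le L$, independent of $b$, such that $r_k$ is $L$-Lipschitz, its difference quotients with respect to $x_k$ lie in $[\alpha,L]$, and

$$|G_k(x)-r_k(x)|\le L\sum_{j<k}|r_j(x)|,\qquad \|x-x^*\|\le L\sum_j|r_j(x)|.$$

Take $R=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)A^{-1}$ with $0<\varepsilon\le1/L$. A step of (2) reads $x_k'=x_k-\varepsilon^kG_k(x)$. Changing first $x_k$ and then $x_{k+1},\dots,x_n$, we obtain

$$|r_k(x')|\le(1-\alpha\varepsilon^k)|r_k(x)|+L^2\varepsilon^k\sum_{j<k}|r_j(x)|+L^2\varepsilon^{k+1}\sum_j|r_j(x)|.$$

Choose weights $\omega_k\ge1$ with $3L^2\sum_{j<k}\omega_j\le\alpha\omega_k$, and then $\varepsilon$ with $3L^2\varepsilon\sum_j\omega_j\le\alpha$. Each step multiplies $\max_k|r_k|/\omega_k$ by at most $1-\alpha\varepsilon^n/3$. Hence $x^i\to x^*$. $\square$

The estimate (3) cannot be deleted from (ii). Let

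$$A=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad R=\tfrac14I.$$

For $b=(1,1)^T$, both $(1,-1)^T$ and $(-1,1)^T$ are solutions. The iteration is

$$x_1'=\tfrac34x_1-\tfrac12\max(x_2,0)+\tfrac14b_1,$$

and symmetrically for $x_2$. Every sequence is thus bounded above, and then also below. Consecutive steps $\delta,\delta'$ satisfy $\delta_1'=\frac34\delta_1-\theta_2\delta_2$ and $\delta_2'=\frac34\delta_2-\theta_1\delta_1$ with $\theta_1,\theta_2\in[0,\frac12]$. Each of the patterns $\delta_1\ge0\ge\delta_2$ and $\delta_1\le0\le\delta_2$ therefore persists. If neither ever occurs, the common sign of $\delta_1,\delta_2$ never changes, as we see by adding the two equations. So both components are eventually monotone, and every sequence converges to a solution.

## 3 The prescribed point and local convergence

From now on we deal with the Picard iteration. If $\varrho(CD)<1$ for each signature $D$, then (4) converges locally at every solution without zero components. A single sequence might miss a local instability by landing exactly on a stable subspace. We show that this is exceptional.

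**Theorem 2** *Let $C\in\mathbb R^{n\times n}$. The following holds for all real $\lambda$ outside a countable set. If the equation $x=\lambda C|x|+c$ is uniquely solvable and its Picard iteration converges from $x^0=c$ for each $c$, then $\varrho(\lambda CD)<1$ for each signature $D$.*

*Proof* For each signature $D$ and each eigenvalue $\mu\ne0$ of $CD$, fix a left eigenvector $\ell^T$. For a finite sequence of signatures $D_0,\dots,D_{k-1}$, put

$$Q_0=I,\qquad Q_{i+1}=I+\lambda CD_iQ_i.$$

The row vector

$$\ell^T\big((1-\lambda\mu)Q_k-I\big) \tag{6}$$

is a polynomial in $\lambda$. It does not vanish identically, because its value at the complex number $\lambda=1/\mu$ is $-\ell^T$. We exclude the countably many $\lambda$ at which one of the vectors (6) vanishes.

Let $\lambda$ be one of the remaining values, let the hypothesis hold, and suppose that $|\lambda\mu|\ge1$. The vectors $c=(I-\lambda CD)x^*$ with $Dx^*>0$ form a nonempty open set. For each of them $x^i\to x^*$, so that $Dx^i>0$ from some index $k$ on. For $i\ge k$ we have

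$$\ell^T(x^{i+1}-x^*)=\lambda\mu\,\ell^T(x^i-x^*),$$

and convergence forces $\ell^Tx^k=\ell^Tx^*$. Now $x^k=Q_kc$ for suitable signatures, and $(1-\lambda\mu)\ell^Tx^*=\ell^Tc$. Hence $c$ is annihilated by one of the vectors (6). This covers a nonempty open set by countably many proper subspaces, which is impossible. $\square$

## 4 A specific equation

Let $n\ge120$. Take a loopless graph with vertex set $\mathbb Z_{16}$ and $n$ edges, in which any two vertices are joined by at least one edge. For $n=120$ this is the complete graph. Orient the edges arbitrarily.

Let $N$ be the $n\times16$ incidence matrix, so that $Nz$ has the component $z_j-z_k$ on an edge from $j$ to $k$. Let $\Omega$ be the diagonal matrix of reciprocal multiplicities of the edges, so that $\Omega=I$ for $n=120$. Let $P$ be the cyclic shift, $Pe_j=e_{j+1}$. We define

$$C_0=\tfrac1{14}\,NP\,|N|^T\Omega. \tag{7}$$

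**Theorem 3** *The equation $x-C_0|x|=b$ is uniquely solvable. Its Picard iteration converges from every starting point if and only if $b\ne0$. In particular, it converges from the prescribed point for each $b$.*

The idea is that for $b=0$ a single peak travels around the sixteen vertices without loss. It uses every component of $x$ with both signs, so that any nonzero component of the solution damps it. Two lemmas are needed to exclude all other lossless motions.

A vector $\sigma\in\{-1,1\}^{16}$ with zero sum divides the vertices into an *upper half*, where $\sigma_j=1$, and a *lower half*. For $z\in\mathbb R^{16}$ put

$$\nu(z)=\min_{t\in\mathbb R}\sum_j|z_j-t|=\max_\sigma\sigma^Tz,$$

the maximum being over all such $\sigma$. Both expressions equal the sum of the eight largest entries minus the sum of the eight smallest.

The minimum is attained at each median of $z$. The maximum is attained at $\sigma$ exactly when every entry in the upper half is at least every entry in the lower half; we then say that $\sigma$ *sorts* $z$. We call $z$ *sparse* if it has at most two positive and at most two negative entries. The vector of ones is denoted by $\mathbf 1$.

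**Lemma 1** *Let $z$ have median $0$ and support $S$. Let the numbers $f_{jk}=f_{kj}$ $(j\ne k)$ satisfy $|f_{jk}|\le|z_j-z_k|$, put*

$$g_j=\tfrac1{14}\sum_{k\ne j}f_{jk},$$

*and let $\sigma$ sort $g$. Then $\nu(g)\le\nu(z)$. In the case of equality the following holds.*

(i) *We have $z_jz_k\le0$ for distinct $j,k$ in the same half. In particular, $z$ is sparse.*

(ii) *If $w=g-t\mathbf 1$ is sparse for some $t$, then each $j\in S$ satisfies $\sigma_jw_j>0$, and $f_{jk}=\sigma_j|z_j|$ for every $k$ with $w_k=0$.*

*Proof* (a) Each vertex has seven others in its half. Therefore

$$14\,\nu(g)=\sum_{j<k}(\sigma_j+\sigma_k)f_{jk}\le2\sum_{\substack{j<k\\ \sigma_j=\sigma_k}}|z_j-z_k|\le14\sum_j|z_j|=14\,\nu(z).$$

Equality requires $|z_j-z_k|=|z_j|+|z_k|$ within each half, which is (i).

(b) Assume equality. Write $f_{jk}=d_{jk}(z_j-z_k)$ with $d_{jk}=-d_{kj}\in[-1,1]$. For $j\in S$ define $q^j\in\mathbb R^{16}$ by

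$$q^j_k=\operatorname{sgn}(z_j)\,d_{jk}\quad(k\ne j),\qquad q^j_j=\sum_{k\ne j}q^j_k.$$

Then $14g=\sum_{j\in S}|z_j|q^j$. Part (a), applied with $e_j$ in place of $z$, gives $\sigma^Tq^j\le\nu(q^j)\le14$. Since $\sigma^Tg=\sum_j|z_j|$, both inequalities are equalities for each $j\in S$. Thus $\sigma$ sorts every $q^j$. Moreover, from

$$14=\sigma^Tq^j=\sum_{k\ne j}(\sigma_j+\sigma_k)q^j_k$$

we get

$$q^j_k=\sigma_j\quad\text{for all }k\ne j\text{ in the half containing }j. \tag{8}$$

(c) Let $Z=\{k:w_k=0\}$. As $w$ is sparse and sorted by $\sigma$, its positive entries lie in the upper half and its negative entries in the lower half. So each half has at most two vertices outside $Z$.

If $k\in Z$ is in the upper half and $l\in Z$ in the lower half, then

$$0=\sum_{j\in S}|z_j|(q^j_k-q^j_l),$$

and all the terms are nonnegative. Hence each $q^j$ is constant on $Z$, and by (8) its value there is $\sigma_j$.

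Put $\tilde q^j=q^j-\sigma_j\mathbf 1$. These vectors vanish on $Z$ and are sorted by $\sigma$, so that

$$14w=\sum_{j\in S}|z_j|\tilde q^j,\qquad \sigma_k\tilde q^j_k\ge0\quad\text{for all }k.$$

At most two of the fifteen numbers $q^j_k$, $k\ne j$, differ from $\sigma_j$. Thus $\sigma_j\tilde q^j_j\ge13-2-1>0$, and therefore $\sigma_jw_j>0$. In particular, $Z\cap S=\emptyset$. For $j\in S$ and $k\in Z$ we now have $z_k=0$ and $f_{jk}=|z_j|q^j_k=\sigma_j|z_j|$. $\square$

The kernel of $N$ consists of the constant vectors. Hence $\|Nz\|_*=\nu(z)$ defines a norm on the range of $N$, and $\|u\|\le\|u\|_*$ there.

For $y\in\mathbb R^n$, let $f_{jk}$ be the mean of its components on the edges joining $j$ and $k$. Then $C_0y=NPg$, with $g$ as in Lemma 1. Consequently,

$$\|C_0y\|_*\le\|u\|_*\quad\text{whenever }u\in\operatorname{range}N\text{ and }|y|\le|u|. \tag{9}$$

If $\xi$ solves $\xi=C|\xi|+c$, then the errors $u^i=x^i-\xi$ of (4) satisfy

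$$u^{i+1}=C\varphi_\xi(u^i),\qquad \varphi_\xi(u)=|\xi+u|-|\xi|.$$

We allow $\xi\in[-\infty,\infty]^n$, setting $\varphi_\xi(u)_a=\pm u_a$ if $\xi_a=\pm\infty$. The resulting function is jointly continuous in $\xi$ and $u$, and for $t>0$ we have

$$\varphi_\xi(0)=0,\qquad|\varphi_\xi(u)-\varphi_\xi(v)|\le|u-v|,\qquad\varphi_{t\xi}(tu)=t\varphi_\xi(u). \tag{10}$$

**Lemma 2** *If $\xi\in[-\infty,\infty]^n$ and $\xi\ne0$, then each sequence satisfying $u^{i+1}=C_0\varphi_\xi(u^i)$ tends to zero.*

*Proof* (a) By (9), the numbers $\|u^i\|_*$, $i\ge1$, are nonincreasing. Suppose that their limit is positive. As in LaSalle's invariance principle, we restart the sequence at one of its accumulation points. By continuity, the new sequence lies in the range of $N$ and has constant positive norm $\|u^i\|_*$.

Write $u^i=Nz^i$, where $z^i$ has median $0$ and support $S_i\ne\emptyset$, and put $w^i=P^{-1}z^{i+1}$. At every step we are in the equality case of Lemma 1, with $w^i$ differing from $g$ by a constant vector. By (i), all $z^i$ are sparse, and hence so are all $w^i$. By (ii), $S_i+1\subseteq S_{i+1}$. After discarding finitely many terms we therefore have

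$$S_i=S_0+i,\qquad s:=|S_0|\le4,$$

and the support of $w^i$ is exactly $S_i$. Lemma 1 also gives

$$z^i_jz^i_k<0\quad\text{whenever }j\ne k,\ w^i_j>0,\ w^i_k>0, \tag{11}$$

because such $j$ and $k$ both lie in the upper half.

(b) Select one edge for each pair of vertices, including an edge on which $\xi$ is nonzero. If the selected edge goes from $j$ to $k$, denote the corresponding component of $\xi$ by $\xi_{jk}$, and put $\xi_{kj}=-\xi_{jk}$.

For $j\in S_i$, call $\kappa^i_j=\operatorname{sgn}(z^i_jw^i_j)$ the *slope* at $j$ at time $i$. Let $k\notin S_i$. By Lemma 1(ii), the mean of $\varphi_\xi(u^i)$ over the edges joining $j$ and $k$ is $\operatorname{sgn}(w^i_j)|z^i_j|$. Each of these components has modulus at most $|z^i_j|$, so each equals the mean. Thus

$$|\xi_{jk}+z^i_j|-|\xi_{jk}|=\operatorname{sgn}(w^i_j)\,|z^i_j|,$$

with the above convention for infinite $\xi_{jk}$. If $w^i_j>0$, this requires $\xi_{jk}z^i_j\ge0$. If $w^i_j<0$, it requires $\xi_{jk}z^i_j<0$. We conclude that

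$$\kappa^i_j\,\xi_{jk}\ge0\quad(j\in S_i,\ k\notin S_i),\quad\text{with strict inequality if }w^i_j<0. \tag{12}$$

(c) Suppose that $w^i_j<0$ for some $i,j$, and put $\kappa=\kappa^i_j$. We show that there are $l,j'$ with

$$w^l_{j'}<0,\qquad\kappa^l_{j'}=-\kappa. \tag{13}$$

By (12), $\kappa\xi_{kj}<0$ for all $k\notin S_i$. Hence, again by (12), all slopes at time $l$ equal $-\kappa$ whenever $S_l\cap S_i=\emptyset$.

If $s=1$, this applies to the times $i+1$ and $i+2$. The sign of $w^{i+2}_{j+2}$ is then $(-\kappa)^2\operatorname{sgn}(w^i_j)=-1$, which gives (13).

If $s\ge2$, note that $S_0-S_0$ has at most $s(s-1)+1\le13$ elements. So some $S_l$ is disjoint from $S_i$. By (11), two vertices with equal slopes cannot both carry positive entries of $w^l$. This again gives (13).

(d) Under the supposition of (c), it follows from (12) and (13) that

$$\kappa\xi_{kj}<0<\kappa\xi_{kj'}\quad\text{for all }k\notin S_i\cup S_l. \tag{14}$$

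Fix $a\in S_0$. At most $2s$ residues $r$ modulo $16$ satisfy $a+r\in S_i\cup S_l$. At most $2(s-1)$ further residues satisfy $j\in S_r$ or $j'\in S_r$. Since $4s-2\le14$, there is a time $r$ avoiding all these cases.

Put $k=a+r$. Then $k\in S_r$ and $j,j'\notin S_r$, so that (12) gives

$$\kappa^r_k\,\xi_{kj}\ge0,\qquad\kappa^r_k\,\xi_{kj'}\ge0.$$

This contradicts (14).

(e) Therefore $w^i\ge0$ for all $i$, and $z^i\ge0$ for $i\ge1$. By (11) we have $s=1$, and all slopes at times $i\ge1$ equal $1$. The sets $S_i$ run through all singletons, so (12) gives $\xi_{jk}\ge0$ for all $j\ne k$. As $\xi_{kj}=-\xi_{jk}$, all these numbers vanish, contrary to the selection of the edges. $\square$

*Proof of Theorem 3* Lemma 2 with $\xi\in\{-\infty,\infty\}^n$ shows that $\varrho(C_0D)<1$ for each signature $D$. Hence $\det(I-C_0D)>0$ for signatures. The determinant is affine in each diagonal entry of $D$, so that

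$$\det(I-C_0D)>0\quad\text{for all }D\in\mathcal D. \tag{15}$$

Thus the equation is uniquely solvable.

If $b\ne0$, then the solution $\xi$ is nonzero, and Lemma 2 gives convergence from every point. If $b=0$, then the prescribed point is the solution. On the other hand, the vectors $v^j=Ne_j$ satisfy $|N|^T\Omega|v^j|=14e_j+\mathbf 1$, and therefore

$$C_0|v^j|=v^{j+1}. \tag{16}$$

So for $b=0$ the sequence started at $v^0$ has period $16$. $\square$

## 5 Comparison of starting points

The failure in Theorem 3 concerns only one right-hand side. A small perturbation spreads it to all right-hand sides, while convergence from the prescribed point survives. This is our main result.

**Theorem 4** *Let $n\ge120$ and $\Lambda\ge1$. There exist a nonempty open set $\mathcal U$ of nonsingular $n\times n$ matrices, a nonempty open cone $\mathcal K\subset\mathbb R^n$, and constants $K>0$ and $0<q<1$ with the following properties. For each $A\in\mathcal U$ and each $b$, the equation*

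$$Ax-|x|=b \tag{17}$$

*has a unique solution $x^*$, and the sequence $x^{i+1}=A^{-1}|x^i|+A^{-1}b$ behaves as follows.*

(i) *If $\|x^0\|\le\Lambda\|A^{-1}b\|$, in particular if $x^0=A^{-1}b$, then*

$$\|x^i-x^*\|\le Kq^i\|x^0-x^*\|\qquad(i\ge0).$$

(ii) *If $x^0\in\mathcal K$ and $\|x^0\|>K\|A^{-1}b\|$, then $\|x^i\|\to\infty$.*

*Proof* We work with the iteration (4) and put $A=C^{-1}$ at the end. Powers of maps denote iterates.

(a) Let $\Gamma=\|C_0\|+1$. If $\|C\|,\|C'\|\le\Gamma$, then (10) and induction on $p$ give

$$\|(C\varphi_\xi)^p(u)-(C'\varphi_\xi)^p(u)\|\le p\,\Gamma^{p-1}\|C-C'\|\,\|u\| \tag{18}$$

for all $\xi$ and $u$. Similarly, adding $c$ at each step changes the $p$th iterate by at most $p\,\Gamma^{p-1}\|c\|$.

(b) Put $\delta=1/(1+\Lambda(1+\Gamma))$. The set of pairs $(\xi,u)$ with

$$\xi\in[-\infty,\infty]^n,\qquad\|\xi\|\ge\delta,\qquad\|u\|\le1$$

is compact. On it, the continuous functions $\|(C_0\varphi_\xi)^i(u)\|_*$, $i\ge1$, decrease to zero by (9) and Lemma 2. By Dini's theorem, they are at most $1/4$ for some $i=p$. By the homogeneity in (10),

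$$\|(C_0\varphi_\xi)^p(u)\|\le\tfrac14\|u\|\quad\text{whenever }\delta\|u\|\le\|\xi\|.$$

In view of (15) and (18), the matrix $C_0$ has an open neighbourhood $\mathcal V$ such that each $C\in\mathcal V$ has norm at most $\Gamma$, gives a uniquely solvable equation, and satisfies

$$\|(C\varphi_\xi)^p(u)\|\le\tfrac12\|u\|\quad\text{whenever }\delta\|u\|\le\|\xi\|. \tag{19}$$

Let $C\in\mathcal V$ and $\|x^0\|\le\Lambda\|c\|$. From $c=x^*-C|x^*|$ we get $\|c\|\le(1+\Gamma)\|x^*\|$, hence $\delta\|x^0-x^*\|\le\|x^*\|$. We may thus apply (19) repeatedly with $\xi=x^*$. The error is at least halved every $p$ steps, and a single step multiplies it by at most $\Gamma$. This proves (i) with $q=2^{-1/p}$ and any $K\ge2\Gamma^p$.

(c) Let $h(x)=C_0|x|$. By (9), the limit

$$V(x)=\lim_{i\to\infty}\|h^i(x)\|_*$$

exists, and for some constant $\beta$ we have

$$|V(x)-V(y)|\le\|h(x)-h(y)\|_*\le\beta\|x-y\|.$$

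The function $V$ is positively homogeneous, and $V(h(x))=V(x)$. Define the open cone

$$\mathcal K=\{x:\|x\|<2V(x)\}.$$

It is nonempty, since (16) gives $V(v^j)=1=\|v^j\|$.

By Dini's theorem on the unit sphere, there is an $m\ge1$ such that $\|h^m(x)\|_*\le V(x)+\frac14\|x\|$ for all $x$. Therefore

$$\|h^m(x)\|\le\tfrac32V(x)\qquad(x\in\mathcal K). \tag{20}$$

(d) Fix $\lambda>1$ with $\lambda C_0\in\mathcal V$. For $\eta>0$ put

$$\gamma=3m\Gamma^{m-1}\eta,\qquad\theta=\lambda^m-\beta\gamma.$$

Choose $\eta$ so small that $\theta>1$, that $\frac32\lambda^m+\gamma<2\theta$, and that the ball $\|C-\lambda C_0\|<\eta$ lies in $\mathcal V$.

Let $C$ belong to this ball, let $x\in\mathcal K$ satisfy $\|c\|\le\eta V(x)$, and let $y$ be obtained from $x$ by $m$ steps of (4). By (a) with $\xi=0$,

$$\|y-\lambda^mh^m(x)\|\le m\Gamma^{m-1}(\eta\|x\|+\|c\|)\le\gamma V(x).$$

Together with (20), this yields

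$$V(y)\ge\theta V(x),\qquad\|y\|\le\left(\tfrac32\lambda^m+\gamma\right)V(x)<2V(y).$$

So $y$ satisfies the same two assumptions as $x$.

If $K\ge2/\eta$, then every $x^0$ in (ii) satisfies these assumptions. By induction,

$$\beta\|x^{mi}\|\ge V(x^{mi})\ge\theta^iV(x^0)\to\infty.$$

Since $\|x^{i+1}\|\le\Gamma\|x^i\|+\|c\|$, the whole sequence of norms tends to infinity.

Finally, the nonsingular matrices $C$ in the ball form a nonempty open set. We take for $\mathcal U$ the set of their inverses. $\square$

By the last assertion of Theorem 1, each $A\in\mathcal U$ also admits an estimate (3). Thus the method, run exactly as prescribed in [7], solves (17) for every $b$ and has a valid stopping rule. No condition guaranteeing convergence from an arbitrary point can cover these matrices. This excludes the conditions $\varrho(|A^{-1}|)<1$ and $\sigma_{\max}(A^{-1})<1$ compared in [7], as well as contractivity in any norm.

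In higher dimensions most other ways of starting can be made to fail.

**Theorem 5** *For each $\varepsilon>0$ there is a nonsingular matrix $A$, of size depending on $\varepsilon$, such that* (17) *is uniquely solvable, the Picard iteration converges from $A^{-1}b$ for each $b$, and the following holds.*

(i) *With probability at least $1-\varepsilon$, a standard Gaussian vector $g$ has this property: for each $b$, the iteration started at $tg$ diverges for all sufficiently large $t$.*

(ii) *For almost every matrix $H$, the iteration started at $Hb$ diverges for all $b$ in a nonempty open set.*

*Proof* Let $A$ be block diagonal with $r\ge2$ copies of a matrix from $\mathcal U$. The equation, the iteration and the prescribed point all split into blocks. So unique solvability and convergence follow from Theorem 4.

The open cone $\mathcal K$ has Gaussian measure $\tau>0$. With probability $1-(1-\tau)^r$, some block of $g$ lies in $\mathcal K$. For $r$ large, Theorem 4(ii) then gives (i).

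For almost every $H$, the block $H_{12}$ is nonsingular. Take $v\in\mathcal K$ and $b=(0,H_{12}^{-1}v,0,\dots,0)$. The first block of $Hb$ is $v$, and the first block of $A^{-1}b$ is zero. Thus the hypotheses of Theorem 4(ii) hold in the first block, both at $b$ and in a neighbourhood of it. $\square$

## 6 Conclusion

For linear equations, convergence from the prescribed point for all right-hand sides is the same as convergence from all points. We have shown that for absolute value equations the two properties differ, on an open set of matrices in each dimension $n\ge120$. Combined with the estimate (3), the weaker property still forces unique solvability.

Some questions remain open. The matrix (7) is explicit, but the size of the set $\mathcal U$ comes from compactness, and we do not know the least dimension in which the phenomenon occurs. We have also seen that (3) cannot be dropped from Theorem 1 for general $R$. We do not know whether, for $R=A^{-1}$, convergence from the prescribed point for all $b$ by itself implies unique solvability.

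## References

1. Fisher, M.E., Fuller, A.T.: On the stabilization of matrices and the convergence of linear iterative processes. Proc. Cambridge Philos. Soc. **54**, 417–425 (1958)
2. Hassouneh, M.A., Abed, E.H., Nusse, H.E.: Robust dangerous border-collision bifurcations in piecewise smooth systems. Phys. Rev. Lett. **92**, 070201 (2004)
3. Hladík, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.: An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319 (2024)
4. Kumar, S., Dhar, J.: Iterative methods for solving new generalized absolute value equations. arXiv:2610.39933 (2026)
5. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**, 359–367 (2006)
6. McFadden, D.: On Hicksian stability. In: Wolfe, J.N. (ed.) Value, Capital, and Growth. Edinburgh University Press, Edinburgh (1968)
7. Rohn, J., Hooshyarbakhsh, V., Farhadsefat, R.: An iterative method for solving absolute value equations and sufficient conditions for unique solvability. Optim. Lett. **8**, 35–44 (2014)
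8. Sengar, A.K.S., Kumar, B., Deepmala: A relaxed maximum-based normal S-iteration method for generalized absolute value equations. arXiv:2610.06154 (2026)
9. Wu, S.-L., Shen, S.-Q.: On the unique solution of the generalized absolute value equation. Optim. Lett. **15**, 2017–2024 (2021)
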